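# Strategy Complexity of Monotone Liminf Objectives in Borel MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayr and Munday determined the memory needed in a countable Markov decision process (MDP) to maximize the probability that the lim inf of the point, total or mean payoff is non-negative. We extend their upper bounds in three ways.

1. States and actions may range over arbitrary Borel spaces.
2. The threshold may be replaced by any nondecreasing Borel utility of countably many such lim infs.
3. Where they assume finite branching, finite action sets suffice. So do compact action sets with a setwise continuous transition law.

For each fixed initial distribution, their deterministic strategy classes still approach the value. They also attain it, provided that it is finite and some strategy attains it. Monotonicity is exactly the right condition: for every real-valued Borel utility that is not nondecreasing, these classes fail in a countable, finitely branching MDP.

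## 1 Introduction

**Background.** In an MDP a controller repeatedly chooses an action, and chance then determines a reward and the next state. The *strategy complexity* of an objective is the memory and randomization needed to play it optimally or almost optimally. When there are infinitely many states, the answer depends delicately on both the objective and the shape of the MDP.

**Rewards and liminf objectives.** A reward sequence $r_0r_1\dots$ has three associated payoff sequences: the *point* payoffs $r_n$, the *total* payoffs $\sum_{j<n}r_j$, and the *mean* payoffs $\frac1n\sum_{j<n}r_j$. Mayr and Munday [MM21] consider one such sequence in a countable MDP and maximize the probability that its lim inf is at least $0$. They prove that the only memory needed is a step counter (SC), a reward counter (RC), both, or neither (memoryless deterministic, MD). Which case applies depends on the payoff and on whether the MDP is finitely branching.

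We allow a countable family $(r_i)_{i\in I}$ of reward functions, each declared to be of point, total or mean type. Let $L=(L_i)_{i\in I}\in[-\infty,\infty]^I$ be the vector of the corresponding lim infs. The objective is to maximize the expectation of $u(L)$ for a *utility* $u$. The objectives of [MM21] are the case $|I|=1$ and $u=1_{[0,\infty]}$.

**Our contribution.** Call an MDP *compact* if its action sets are compact and its transition law is setwise continuous in the action (Section 2). Every MDP with finite action sets is compact.

| | All types point | Some total, no mean | Some mean |
|---|---|---|---|
| Compact Borel MDPs | MD | RC | SC+RC |
| All Borel MDPs | SC | SC+RC | SC+RC |

*Table 1. Sufficient classes of deterministic strategies. RC stands for one counter per reward function of total or mean type.*

**Theorem 1.** *Consider a Borel MDP with initial distribution $\mu$, and let $u:[-\infty,\infty]^I\to[-\infty,\infty]$ be Borel and coordinatewise nondecreasing. The class given by Table 1 has the following properties for the payoff $u(L)$.*

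1. *For every real $v$ below the value, it contains a strategy that attains at least $v$.*
2. *If the value is finite and an optimal strategy exists, it contains an optimal strategy.*
3. *If $u$ is bounded above, then for every $\varepsilon>0$ it contains a strategy that is $\varepsilon$-optimal from $\mu$-almost every state.*

Theorem 2 shows that the conclusion fails for every real-valued Borel $u$ that is not nondecreasing. The lower bounds of [MM21] concern special cases of our setting. They show that no counter in Table 1 can in general be replaced by finite memory.

Theorem 1 goes beyond [MM21] even for countable MDPs. For a single threshold, it shows that infinitely branching *random* states never create a need for a step counter. It also covers arbitrary Borel monotone combinations of thresholds, expected lim infs of unbounded rewards, and optimization under almost-sure monotone constraints (set $u=-\infty$ where the constraint fails). By taking $r_2=-r_1$, it covers the objective that a payoff sequence *converges*.

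Two obstacles arise. First, the memoryless strategies of [MM21] are built from finite sets of states, which a run in an uncountable MDP may never meet. Second, for a general $u$ there is no fixed level to aim for. The relevant level depends on the run, and the strategy cannot store it. We show that, at a small loss, a vector of levels can be read off the current state, one bit at a time (Lemma 6). This reduces every monotone event to one quantitative safety problem (Proposition 7). No continuity of $u$ is needed.

**Related work.** The closest results are [MM21] and its sequel [MM22], both for countable MDPs and scalar rewards. The sequel shows that optimal strategies for the *expected* lim inf point payoff, where they exist, can be chosen deterministic Markov. This answers a question of Sudderth [Sud20]. Theorem 1(2) gives this conclusion in Borel MDPs whenever the value is finite. Hill and Pestien [HP87] obtained good randomized Markov strategies in countable MDPs for a class of payoffs that includes the expected lim inf. For finite MDPs, point payoffs and bounded $u$, optimal MD strategies exist by Gimbert's criterion [Gim07].

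We use several earlier ideas. Approximating lim inf objectives by safety is the approach of [MM21]. Lemma 4 is a quantitative form of the "thrifty and equalizing" analysis of Dubins and Savage [DS65]. Lemma 5 is classical negative dynamic programming [Str66, DS66, Sch75]. Fixing a strategy on larger and larger sets of states is due to Ornstein [Orn69]; see [Sud69] for Borel problems and [KMST21] for tail objectives.

## 2 Preliminaries

**Markov decision processes.** A *Borel space* is a Borel subset of a Polish space. A *Borel MDP* $\mathcal M=(S,A,\Gamma,Z,p)$ consists of:

- Borel spaces $S$, $A$ and $Z$ of states, actions and labels;
- a Borel set $\Gamma\subseteq S\times A$, containing the graph of some Borel function, whose section $A(s)$ is the set of actions available at $s$;
- a Borel stochastic kernel $p(dz,ds'\mid s,a)$ from $\Gamma$ to $Z\times S$.

Rewards are Borel functions $r_i:Z\to\mathbb R$. We write $pg(s,a)=\int g(s')\,p(dz,ds'\mid s,a)$. In the MDPs of [MM21], labels are transitions, the actions of a controlled state are its successors, and a random state has one action.

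$\mathcal M$ is *compact* if every $A(s)$ is compact and $a\mapsto p(D\mid s,a)$ is continuous on $A(s)$ for all $s$ and all Borel $D\subseteq Z\times S$. Integrals of bounded Borel functions against $p$ are then continuous in $a$ as well.

The pair $(\mathcal M,\mu)$ is *clocked* if some Borel $t:S\to\mathbb N$ is $\mu$-almost surely $0$ and almost surely increases by $1$ under every available action. The pair is *tame* if it is clocked or $\mathcal M$ is compact.

**Strategies and probability measures.** A run is a sequence $s_0a_0z_0s_1a_1z_1\cdots$. Its prefix ending in $s_n$ is the history $h_n$, and its $n$-th *step* is $e_n=(s_n,z_n,s_{n+1})$. A strategy $\sigma$ is a sequence of Borel kernels that choose $a_n\in A(s_n)$ given $h_n$. It induces a measure $\mathcal P^\sigma_\mu$ on runs, with expectation $\mathcal E^\sigma_\mu$. We write $\mathsf G B$ for the event that all $s_n$ lie in $B$.

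**Strategy classes.** An MD strategy is a Borel function $f:S\to A$ with graph in $\Gamma$. With a step counter, the function may also depend on $n$. With reward counters, it may also depend on the sums $\sum_{j<n}r_i(z_j)$ for all $i$ of total or mean type.

Given an MD strategy $f$ and a Borel set $B\subseteq S$, the MDP $\mathcal M[f,B]$ allows only the action $f(s)$ at each $s\in B$. This restriction preserves being compact and being clocked.

**Values.** A *payoff* is a Borel function $F$ from runs to $[-\infty,\infty]$. Its *value* from $\mu$ is the supremum of $\mathcal E^\sigma_\mu F$ over all $\sigma$ with $\mathcal E^\sigma_\mu F^-<\infty$, where $\sup\emptyset=-\infty$. The *value function* $V$ gives the value from each single state. A strategy is $\varepsilon$-optimal if it attains at least the value minus $\varepsilon$. A payoff or event is *shift invariant* if it is unaffected by deleting a finite prefix of the run.

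**Measurable selection.** We use three standard facts.

- **(A)** For a payoff that is bounded above, $V$ is universally measurable. For every finite measure $\nu$ on $S$ and every $\delta>0$, some strategy is $\delta$-optimal from $\nu$-almost every state. This goes back to [Str66]; see [Yu22, Theorem 3.3 and Remark 3.1(b)].
- **(B)** If $D\subseteq S\times A$ is Borel and a Borel kernel $\tau$ satisfies $\tau(D_s\mid s)>0$ for all $s$, then $D$ contains the graph of a Borel function [BRN63, Theorem 2].
- **(C)** If all $A(s)$ are compact, and $\phi:\Gamma\to[0,1]$ is Borel and upper semicontinuous on each $A(s)$, then some MD strategy $f$ satisfies $\phi(s,f(s))=\max_a\phi(s,a)$ for all $s$ [BP73].

## 3 When are the counters not sufficient?

A failure of monotonicity lets us encode a Büchi objective.

**Theorem 2.** *Let $u:[-\infty,\infty]^I\to\mathbb R$ be Borel, and suppose that $\xi\le\zeta$ but $u(\xi)>u(\zeta)$. For every choice of types, there is a countable, finitely branching MDP whose initial state has value $u(\xi)$, while every SC+RC strategy, even a randomized one, attains $u(\zeta)$.*

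*Proof.* By [KMST19, Theorem 3], there is a countable, finitely branching MDP with an initial state and a set $G$ of states as follows. The event of visiting $G$ infinitely often has value $1$. It has probability $0$ under every randomized strategy that depends only on the current state and the step number.

Pass to states $(s,n)$, where $n$ is the step number. Let $y_i(s,n)$ be $\xi_i$ if $s\in G$ and $\zeta_i$ otherwise, clipped to $[-n,n]$. On a transition $(s,n)\to(s',n+1)$, define $r_i$ as
$$y_i(s',n+1),\qquad y_i(s',n+1)-y_i(s,n),\qquad (n+1)\,y_i(s',n+1)-n\,y_i(s,n)$$
for point, total and mean type, respectively.

Up to an index shift, the $i$-th payoff sequence is $y_i(s_n,n)$. Since $\xi\le\zeta$, we get $L=\xi$ if $G$ is visited infinitely often, and $L=\zeta$ otherwise. All counters are functions of $(s,n)$. So SC+RC strategies have $L=\zeta$ almost surely, whereas the value is $u(\xi)$. ∎

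## 4 Upper bounds

A *co-Büchi event* has the form $Y=\{e_n\in\mathit{Bad}\text{ for only finitely many }n\}$, where $\mathit{Bad}\subseteq S\times Z\times S$ is Borel. A payoff is *monotone* if it equals $\Phi(1_{Y_1},1_{Y_2},\dots)$ for co-Büchi events $Y_k$ and a nondecreasing Borel function $\Phi$ on the Cantor space. An event is monotone if its indicator is. Monotone payoffs are shift invariant.

For Borel $w:S\to[-\infty,\infty]$, we have
$$\limsup_n w(s_n)=\inf\{q\in\mathbb Q: w(s_n)>q\text{ only finitely often}\}.$$
Hence, if $F$ is monotone and $\eta\ge0$, then
$$\{\limsup_n w(s_n)\le F+\eta\}\quad\text{is a monotone event.}\tag{1}$$

**Lemma 3.** *In the setting of Theorem 1, add to the state the counters prescribed by Table 1, initially $0$. The resulting pair of MDP and initial distribution is tame, and $u(L)$ is a monotone payoff in it. Values are unchanged, and its MD strategies give strategies of the class in Table 1.*

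*Proof.* The counters are Borel functions of the history, which gives the last sentence. If a step counter is added, the pair is clocked. Otherwise $\mathcal M$ is compact. The new kernel is the image of $p(\cdot\mid s,a)$ under a map that does not depend on $a$, so the new MDP is compact too.

Each term of each payoff sequence is now a Borel function of one step. So for $q\in\mathbb Q$, the event $Y_{i,q}$ that the $i$-th sequence is below $q$ only finitely often is co-Büchi. Finally, $L_i=\sup\{q:Y_{i,q}\text{ holds}\}$ is a nondecreasing Borel function of the indicators of these events. ∎

A *cost* is a Borel function $c(s,a,z,s')$ with values in $[0,\infty]$. We write $\Sigma c$ for its sum along a run, and $\Sigma_{<n}c$ for its sum over the first $n$ steps. An *action cost* depends only on $(s,a)$. In a tame pair, an action cost is *admissible* if the pair is clocked or the cost is lower semicontinuous on each $A(s)$.

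We will treat payoffs $J=F-\Sigma\kappa$, where $\kappa$ is an action cost. The extra term is needed for optimal strategies. If $V$ is the value function of $J$ and $T$ is a stopping time for the histories $h_n$, put
$$J_T=V(s_T)-\Sigma_{<T}\kappa\ \text{ if }T<\infty,\qquad J_T=J\ \text{ if }T=\infty .$$
The next two lemmas are standard in nature and are proved in Appendix A.

**Lemma 4.** *Let $F\le0$ be shift invariant, let $\kappa$ be an action cost, and let $J=F-\Sigma\kappa$.*

1. *$pV-\kappa\le V$ on $\Gamma$.*
2. *$\mathcal E^\sigma_\mu J\le\mathcal E^\sigma_\mu J_T$ for all $\sigma$, $\mu$ and $T$.*
3. *Suppose that $\mathcal E^\sigma_\mu J\ge\int V\,d\mu-\delta>-\infty$. Then almost surely all $V(s_n)$ are finite and converge to a limit $V_\infty\ge F$. The numbers $\rho_n=V(s_n)+\kappa(s_n,a_n)-pV(s_n,a_n)\ge0$ satisfy*
$$\mathcal E^\sigma_\mu\Big[\sum_n\rho_n\Big]+\mathcal E^\sigma_\mu[V_\infty-F]\le\delta .$$

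**Lemma 5.** *Let $(\mathcal M,\mu)$ be tame. Let $c=c_0(s,a)+d(s,z,s')$ be a cost with $c_0$ admissible. For every strategy $\sigma$ there is an MD strategy $f$ with $\mathcal E^f_\mu e^{-\Sigma c}\ge\mathcal E^\sigma_\mu e^{-\Sigma c}$.*

### 4.1 Reduction to safety

We can view $\mathcal E e^{-\Sigma c}$ as the probability of surviving forever when each step is fatal with probability $1-e^{-c}$. In this subsection the MDP and $\mu$ are arbitrary.

The first lemma makes the truth value of a shift invariant event $Y$ visible in the state. We pay a small bonus for $Y$. Under a nearly optimal strategy, the value of the current state then reveals whether the bonus will be collected.

**Lemma 6.** *Let $c$ be a cost, $W$ and $Y$ shift invariant events, $\sigma$ a strategy, $N\in\mathbb N$ and $\delta>0$. There are a Borel set $B\subseteq S$ and a strategy $\sigma'$, equal to $\sigma$ during the first $N$ steps, such that*
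$$\mathcal E^{\sigma'}_\mu[e^{-\Sigma c}1_{W\cap R}]\ge\mathcal E^\sigma_\mu[e^{-\Sigma c}1_W]-\delta,\qquad\text{where }R=\{1_B(s_n)=1_Y\text{ for all large }n\}.$$

*Proof.* Add an absorbing state $\dagger$, and divert each step to $\dagger$ with probability $1-e^{-c}$. Strategies of the two MDPs correspond. On the runs that avoid $\dagger$, the new measure is $e^{-\Sigma c}$ times the old one. We work in the new MDP.

Let $W^\dagger$ be the set of runs that avoid $\dagger$ and lie in $W$. It is shift invariant because $\dagger$ is absorbing. Put $\eta=\min(1,\delta/4)$, and let $V$ be the value function of
$$F=1_{W^\dagger}\,(1+\eta1_Y).$$
Lemma 4 applies to $F$ with $\kappa=0$, after subtracting a constant.

Let $\nu$ be the law of $s_N$ under $\sigma$. Let $\sigma'$ follow $\sigma$ for $N$ steps and then switch to a strategy that is $\eta^2$-optimal from $\nu$-almost every state. Then $\mathcal E^{\sigma'}_\mu F\ge\int V\,d\nu-\eta^2\ge\mathcal E^\sigma_\mu F-\eta^2$. Hence
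$$\mathcal P^{\sigma'}_\mu(W^\dagger)\ge\mathcal P^\sigma_\mu(W^\dagger)-\eta-\eta^2 .$$
By Lemma 4(3), applied from $\nu$, and Markov's inequality, we have $0\le V_\infty-F<\eta/2$ with $\mathcal P^{\sigma'}_\mu$-probability at least $1-2\eta$.

Choose a Borel set $B\subseteq S$ that agrees with $\{V>1+\eta/2\}$ almost surely at every $s_n$ under $\sigma'$. Consider a run in $W^\dagger$ with $0\le V_\infty-F<\eta/2$. If it lies in $Y$, then $V_\infty\ge1+\eta$. Otherwise $V_\infty<1+\eta/2$. So almost every such run lies in $R$. The total loss is at most $3\eta+\eta^2\le\delta$. ∎

**Proposition 7.** *Let $W$ be a monotone event, $c_0$ a cost, $\sigma$ a strategy and $\delta>0$. There are a cost $d(s,z,s')$ and a strategy $\sigma^*$ such that*

1. *every run with $\Sigma d<\infty$ lies in $W$, and*
2. *$\mathcal E^{\sigma^*}_\mu e^{-\Sigma(c_0+d)}\ge\mathcal E^\sigma_\mu[e^{-\Sigma c_0}1_W]-\delta$.*

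*Proof.* Write $W=\{\chi\in U\}$. Here $\chi=(1_{Y_1},1_{Y_2},\dots)$, each $Y_k$ is the co-Büchi event of a set $\mathit{Bad}_k$, and $U$ is Borel and upward closed. Finite measures on the Cantor space are inner regular. So there is a compact $H\subseteq U$ such that $W_0=\{\chi\in H\}$ satisfies
$$\alpha_0:=\mathcal E^\sigma_\mu[e^{-\Sigma c_0}1_{W_0}]\ge\mathcal E^\sigma_\mu[e^{-\Sigma c_0}1_W]-\delta/2 .$$

Put $\sigma_0=\sigma$. For $k\ge1$ we construct strategies $\sigma_k$, costs $c_k$ and shift invariant events $W_k$ with
$$\alpha_k:=\mathcal E^{\sigma_k}_\mu[e^{-\Sigma c_k}1_{W_k}]\ge\alpha_{k-1}-\delta2^{-k-1}.\tag{2}$$
Apply Lemma 6 to $c_{k-1}$, $W_{k-1}$, $Y_k$ and $\sigma_{k-1}$, with $N=k$ and error $\delta2^{-k-2}$. This gives $\sigma_k$, $B_k$ and $R_k$. Let $W_k=W_{k-1}\cap R_k$. Define $d_k(s,z,s')=1$ if at least one of the following holds, and $d_k(s,z,s')=0$ otherwise:

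- (i) $1_{B_k}(s)\ne1_{B_k}(s')$;
- (ii) $s\in B_k$ and $(s,z,s')\in\mathit{Bad}_k$;
- (iii) the word $1_{B_1}(s)\cdots1_{B_k}(s)$ is not a prefix of any element of $H$.

On a run in $W_k$ we have $\chi\in H$, and the word in (iii) eventually equals $\chi_1\cdots\chi_k$. So each of (i)–(iii) occurs only finitely often, and $\Sigma d_k<\infty$ on $W_k$. By dominated convergence, $c_k=c_{k-1}+\lambda_kd_k$ satisfies (2) for a small enough $\lambda_k\in(0,2^{-k}]$. Put $d=\sum_k\lambda_kd_k$.

*Claim 1.* If $\Sigma d<\infty$, then for each $k$ we have $d_k(e_n)=0$ for all large $n$. By (i), $1_{B_k}(s_n)$ is eventually a constant $b_k$. By (ii), $b_k\le\chi_k$. By (iii), every prefix of $b=(b_k)_k$ extends to an element of $H$. As $H$ is closed, $b\in H\subseteq U$. As $U$ is upward closed, $\chi\in U$.

*Claim 2.* The strategies $\sigma_k$ and $\sigma_{k-1}$ agree during the first $k$ steps. So there is a strategy $\sigma^*$ that agrees with every $\sigma_k$ during the first $k$ steps. For $N\le k$,
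$$\mathcal E^{\sigma^*}_\mu e^{-\Sigma_{<N}c_k}=\mathcal E^{\sigma_k}_\mu e^{-\Sigma_{<N}c_k}\ge\alpha_k\ge\alpha_0-\delta/2 .$$
Let $k\to\infty$ and then $N\to\infty$, using bounded convergence. ∎

### 4.2 Epsilon-optimal strategies

In this subsection $(\mathcal M,\mu)$ is tame and $J=F-\Sigma\kappa$, where $F\le0$ is monotone and $\kappa$ is admissible. Let $V$ be the value function of $J$.

Proposition 7 and Lemma 5 give an MD strategy that does well with high probability. This is not yet enough, since the remaining runs may have payoff $-\infty$. We therefore keep that strategy only on a set of states where it does well.

**Lemma 8.** *Suppose that $\int V\,d\mu>-\infty$, and let $0<\eta<1$. There are an MD strategy $f$ and a Borel set $B\subseteq S$ such that*

- (a) *$\mathcal P^f_\mu(\mathsf GB)\ge1-4\eta$;*
- (b) *$\mathcal E^f_s[J\,1_{\mathsf GB}]\ge V(s)-3\eta$ for every $s\in B$;*
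- (c) *the value function of $J$ in $\mathcal M[f,B]$ is at least $V-12\eta$ everywhere.*

*Proof.* **The strategy.** Let $\sigma$ be $\eta^2$-optimal from $\mu$-almost every state. By (A) and Lemma 4(3), there is a Borel set $S_0$ with $\mathcal P^\sigma_\mu(\mathsf GS_0)=1$ on which $V$ is finite and Borel. Let $w=V$ on $S_0$ and $w=-\infty$ elsewhere. Define
$$\rho(s,a)=w(s)+\kappa(s,a)-pw(s,a)\ \text{ for }s\in S_0,\qquad\rho(s,a)=\infty\ \text{ for }s\notin S_0 .$$
Since $w\le V$, Lemma 4(1) gives $\rho\ge0$. In the compact case, $-pw$ is the supremum of the functions $p\min(-w,m)$, which are continuous in $a$. So $\rho$ is an admissible action cost. Under $\sigma$ we have $\rho(s_n,a_n)=\rho_n$ almost surely.

By (1), the event $W=\{\limsup_n w(s_n)\le F+\eta\}$ is monotone. Lemma 4(3) and Markov's inequality give
$$\mathcal E^\sigma_\mu[e^{-\Sigma\rho/\eta}1_W]\ge1-\mathcal E^\sigma_\mu[\Sigma\rho]/\eta-\mathcal E^\sigma_\mu[V_\infty-F]/\eta\ge1-\eta .$$
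Apply Proposition 7 with $c_0=\rho/\eta$ and $\delta=\eta$, and then Lemma 5. We obtain a cost $c=\rho/\eta+d$ with $\{\Sigma c<\infty\}\subseteq W$, and an MD strategy $f$ such that
$$g(s):=\mathcal E^f_se^{-\Sigma c}\quad\text{satisfies}\quad\int g\,d\mu\ge1-2\eta .$$
Let $B=\{g\ge1/2\}$.

**Proof of (a).** Conditioning on the first step gives
$$g(s)\le e^{-\rho(s,f(s))/\eta}\,pg(s,f(s)).\tag{3}$$
So $1-g(s_n)$ is a non-negative supermartingale under $f$. The maximal inequality gives (a).

**Proof of (b).** Play $f$ from $s\in B$, and let $T$ be the first $n$ with $g(s_n)<1/4$. The maximal inequality gives
$$\mathcal P^f_s(T<\infty)\le\tfrac{1/2}{3/4}=\tfrac23 .\tag{4}$$
For $n<T$, inequality (3) shows that $\rho(s_n,a_n)$ is finite. In particular $s_n\in S_0$. It also shows that the conditional expected increase of $g$ in this step is at least $\rho(s_n,a_n)/(4\eta)$. As $g\le1$ and $g(s)\ge1/2$, we get $\mathcal E^f_s[\Sigma_{<T}\rho]\le2\eta$.

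Let $X_n=w(s_n)-\Sigma_{<n}\kappa\le0$. For $n<T$, the conditional expected decrease of $X_n$ is $\rho(s_n,a_n)$. Hence $\mathcal E^f_sX_{n\wedge T}\ge V(s)-2\eta$ for all $n$.

Moreover, $g(s_n)\le\mathcal P^f_{s_n}(W)=\mathcal P^f_s(W\mid h_n)$, and the right side tends to $1_W$ by Lévy's zero-one law. So $W$ holds almost surely on $\{T=\infty\}$. Together with $w\le V$, this gives $\limsup_nX_{n\wedge T}\le J_T+\eta$ almost surely. By Fatou's lemma,
$$\mathcal E^f_sJ_T\ge V(s)-3\eta\qquad(s\in B).\tag{5}$$
Since $J_T\le0$ and $\mathsf GB\subseteq\{T=\infty\}$, we have $J\,1_{\mathsf GB}\ge J_T$. This proves (b).

**Proof of (c).** Fix an initial state $s$, and play in rounds of two phases.

- In the first phase, follow a strategy that is $\eta$-optimal in $\mathcal M$ from almost every state in which this round starts. Stop on reaching $B$, possibly at once.
- In the second phase, follow $f$ until $g<1/4$. Then the next round starts.

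The first-phase strategies are chosen round by round, using (A). The resulting strategy always plays $f$ in $B$, so it is a strategy of $\mathcal M[f,B]$.

Let $T_j$ be the time at which round $j$ ends, with $T_0=0$. By (4), $\mathcal P(T_j<\infty)\le(2/3)^j$. In each round that starts, the first phase loses at most $\eta$ by Lemma 4(2), and the second loses at most $3\eta$ by (5). That is,
$$\mathcal EJ_{T_{j+1}}\ge\mathcal EJ_{T_j}-4\eta(2/3)^j .$$
As $J_{T_0}=V(s)$, we get $\mathcal EJ_{T_j}\ge V(s)-12\eta$ for all $j$. Almost surely $J_{T_j}=J$ for all large $j$. Since $J_{T_j}\le0$, Fatou's lemma gives $\mathcal EJ\ge V(s)-12\eta$. ∎

**Theorem 9.** *Let $(\mathcal M,\mu)$ be tame, $F\le0$ monotone and $\kappa$ admissible. For every $\varepsilon>0$, some MD strategy is $\varepsilon$-optimal for $J=F-\Sigma\kappa$ from $\mu$-almost every state.*

*Proof.* Assume that $\varepsilon<1$. There is nothing to prove at states with $V=-\infty$. After discarding them, reweighting $\mu$ by $1/(1+|V|)$ and normalizing, we may assume that $\int V\,d\mu>-\infty$.

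Let $\eta_k=\varepsilon2^{-k}/15$ and $\mathcal M_0=\mathcal M$. For $k\ge1$, apply Lemma 8 to $\mathcal M_{k-1}$ and $\eta_k$ to obtain $f_k$ and $B_k$, and let $\mathcal M_k=\mathcal M_{k-1}[f_k,B_k]$. By (c), the value function of $\mathcal M_k$ is at least $V-12\sum_{j\le k}\eta_j$, so the construction can continue.

For $l>k$, the strategy $f_l$ is a strategy of $\mathcal M_k$ and thus agrees with $f_k$ on $B_k$. So there is an MD strategy $f$ that equals $f_k$ on $B_k$ for every $k$. The measures induced by $f$ and $f_k$ agree on subsets of $\mathsf GB_k$. Hence (a) and (b) give
$$\mathcal P^f_\mu(\mathsf GB_k)\ge1-4\eta_k,\qquad\mathcal E^f_s[J\,1_{\mathsf GB_k}]\ge V(s)-\varepsilon\quad(s\in B_k).$$
By the Borel–Cantelli lemma, for $\mu$-almost every $s$ it is $\mathcal P^f_s$-almost sure that $\mathsf GB_k$ holds for all large $k$. In particular, such an $s$ lies in $B_k$ for all large $k$. Since $J\le0$, Fatou's lemma gives $\mathcal E^f_sJ\ge V(s)-\varepsilon$. ∎

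### 4.3 Optimal strategies

We now construct an auxiliary payoff for which a *finite* expectation already forces optimality for the original payoff.

**Theorem 10.** *Let $(\mathcal M,\mu)$ be tame, and let $F$ be a monotone payoff with values in $[-\infty,\infty]$. If the value from $\mu$ is finite and some strategy $\sigma$ attains it, then an MD strategy attains it.*

*Proof.* The payoff $F$ is integrable under $\sigma$. For $m\in\mathbb N$, let $V_m$ be the value function of $\min(F,m)$. Then $V=\sup_mV_m$ is universally measurable.

**The values form a martingale.** We claim that almost surely
$$\mathcal E^\sigma_\mu[F\mid h_n,a_n]=\mathcal E^\sigma_\mu[F\mid h_n]=V(s_n).\tag{6}$$
The first term is at most $V(s_n)$, because the rest of the run is generated by a strategy from $s_n$.

Suppose that the second term is less than $V(s_n)$ with positive probability. Then for some $m$ and $\delta>0$, it is at most $V_m(s_n)-2\delta$ on a Borel set of histories $h_n$ of positive probability. After these histories, switch to a strategy that is $\delta$-optimal for $\min(F,m)$ from almost every $s_n$. This keeps $F^-$ integrable and strictly increases the expectation of $F$, which contradicts optimality.

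So the first term is at most $V(s_n)$ and the second is at least $V(s_n)$. They have the same finite expectation, and (6) follows.

Choose a Borel $w:S\to\mathbb R$ with $w(s_n)=V(s_n)$ almost surely for all $n$. Under $\sigma$, we then have $pw(s_n,a_n)=w(s_n)$ and $w(s_n)\to F$ almost surely.

**The auxiliary payoff.** By the de la Vallée Poussin criterion, there is a convex $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(x)/|x|\to\infty$ as $|x|\to\infty$ and $\mathcal E^\sigma_\mu\varphi(F)<\infty$. Let $\psi=\varphi\circ w$, and define
$$\kappa(s,a)=\begin{cases}p\psi(s,a)-\psi(s)&\text{if }p\psi(s,a)<\infty\text{ and }pw(s,a)=w(s),\\ \infty&\text{otherwise.}\end{cases}$$
By Jensen's inequality, $\kappa\ge0$.

To see that $\kappa$ is admissible, let $\mathcal M$ be compact, and fix $s$ and a real $b$. Since $p\psi$ is lower semicontinuous in $a$, the set $\{a:p\psi(s,a)\le b+\psi(s)\}$ is closed. On this set $w$ is uniformly integrable with respect to the measures $p(\cdot\mid s,a)$. So there $pw(s,\cdot)$ is a uniform limit of the continuous functions obtained by truncating $w$. It follows that $\{a:\kappa(s,a)\le b\}$ is closed.

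Let $F^*=0$ on the event $\{\limsup_nw(s_n)\le F\}$, and $F^*=-\infty$ elsewhere. By (1), $F^*$ is monotone. Under $\sigma$ we have $F^*=0$ almost surely. By (6) and Jensen's inequality,
$$\mathcal E^\sigma_\mu[\Sigma_{<n}\kappa]=\mathcal E^\sigma_\mu\psi(s_n)-\mathcal E^\sigma_\mu\psi(s_0)\le\mathcal E^\sigma_\mu\varphi(F)<\infty .$$
Thus $F^*-\Sigma\kappa$ has finite expectation under $\sigma$. By Theorem 9, it also has finite expectation under some MD strategy $f$.

**The strategy $f$ is optimal.** Under $f$, every $\kappa(s_n,a_n)$ is almost surely finite, and
$$\mathcal E^f_\mu\psi(s_n)\le\int\psi\,d\mu+\mathcal E^f_\mu[\Sigma\kappa]<\infty .$$
So $w(s_n)$ is a uniformly integrable martingale. Since $F^*=0$ almost surely, its limit is at most $F$. Hence $F^-$ is integrable and $\mathcal E^f_\mu F\ge\int w\,d\mu=\mathcal E^\sigma_\mu F$. ∎

*Proof of Theorem 1.* By Lemma 3, it suffices to find MD strategies for a monotone payoff $F$ in a tame pair. Part 2 is Theorem 10. Part 3 is Theorem 9 with $\kappa=0$, after subtracting a constant from $F$.

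For part 1, take $\sigma$ with $\mathcal E^\sigma_\mu F^-<\infty$ and $\mathcal E^\sigma_\mu F>v$. By monotone convergence, $\mathcal E^\sigma_\mu\min(F,m)>v$ for some $m$. Apply Theorem 9 to $\min(F,m)-m$, with $\kappa=0$ and a small enough $\varepsilon$. ∎

## 5 Conclusion and Outlook

For a fixed initial distribution, the strategy classes of [MM21] remain sufficient in Borel MDPs for every nondecreasing Borel utility of the lim infs. Among real-valued Borel utilities, they are sufficient for no others. The distinction between the two rows of Table 1 concerns the controller's choices alone, not the branching of chance.

The remaining restrictions cannot simply be dropped. In Theorem 1(2) the value must be finite: a random choice among utilities $2^k$ can have infinite expectation although no single choice does.

In countable MDPs, Theorem 1(3) with a $\mu$ of full support gives one strategy that is $\varepsilon$-optimal from every state. In Borel MDPs this fails for the MD entry, already for reachability with three actions per state [BR88]. It would be interesting to know which uncountable MDPs admit such uniform strategies for all bounded monotone payoffs.

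## A Missing proofs from Section 4

*Proof of Lemma 4.* For part 1, play $a$ and continue with a strategy that is $\delta$-optimal from almost every successor, using (A). This attains at least $pV(s,a)-\kappa(s,a)-\delta$. Let $\delta\to0$.

Given $h_n$, the rest of the run is generated by a strategy from $s_n$. Since $F$ is shift invariant,
$$\mathcal E^\sigma_\mu[J\mid h_n]\le J_n=V(s_n)-\Sigma_{<n}\kappa\le0 .\tag{7}$$
Summing over the events $\{T=n\}$ and $\{T=\infty\}$ gives part 2.

In part 3, $J$ is integrable. By (7), the $J_n$ are uniformly integrable, and $\mathcal E^\sigma_\mu[J_{n+1}\mid h_n,a_n]=J_n-\rho_n$. So $J_n$ is a supermartingale that converges almost surely and in $L^1$. Its limit is at least $J$, by (7) and Lévy's theorem. Since $\Sigma\kappa<\infty$ almost surely, $V(s_n)$ converges to some $V_\infty\ge F$. Finally,
$$\int V\,d\mu-\mathcal E^\sigma_\mu\Big[\sum_n\rho_n\Big]=\lim_n\mathcal E^\sigma_\mu J_n=\mathcal E^\sigma_\mu J+\mathcal E^\sigma_\mu[V_\infty-F].\qquad∎$$

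*Proof of Lemma 5.* For Borel $g:S\to[0,1]$, let
$$Qg(s,a)=e^{-c_0(s,a)}\int e^{-d(s,z,s')}g(s')\,p(dz,ds'\mid s,a).$$
It suffices to find such a $g$ and an MD strategy $f$ with
$$\int g\,d\mu\ge\mathcal E^\sigma_\mu e^{-\Sigma c}\qquad\text{and}\qquad g(s)\le Qg(s,f(s))\ \text{ for all }s .$$
Indeed, iterating the second inequality gives $g(s)\le\mathcal E^f_se^{-\Sigma_{<n}c}$ for all $n$.

*Clocked case.* Define measures on $\Gamma$ by $m_n(D)=\mathcal E^\sigma_\mu[e^{-\Sigma_{<n}c}1_D(s_n,a_n)]$. They are carried by the disjoint sets $\{t(s)=n\}$. So a single Borel kernel $\tau(da\mid s)$, concentrated on $A(s)$, disintegrates all of them.

By induction on $n$, the memoryless randomized strategy $\tau$ yields the same measures $m_n$. Their total masses tend to $\mathcal E^\sigma_\mu e^{-\Sigma c}$. Hence $g(s)=\mathcal E^\tau_se^{-\Sigma c}$ satisfies the first inequality. Also $g(s)=\int Qg(s,a)\,\tau(da\mid s)$, so the set $\{a\in A(s):Qg(s,a)\ge g(s)\}$ has positive $\tau(\cdot\mid s)$-measure for every $s$. Fact (B) provides $f$.

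*Remaining case.* Here $\mathcal M$ is compact and $c_0$ is lower semicontinuous in $a$. So every $Qg$ is upper semicontinuous in $a$. Let $g_0=1$ and $g_{n+1}(s)=\max_aQg_n(s,a)$. These functions are Borel by (C), and they decrease to a limit $g$. By induction, $g_n(s)\ge\mathcal E^{\sigma'}_se^{-\Sigma_{<n}c}$ for every strategy $\sigma'$. This gives the first inequality.

For fixed $s$, the sets $\{a\in A(s):Qg_n(s,a)\ge g(s)\}$ are non-empty, compact and decreasing. Any $a$ in their intersection satisfies $Qg(s,a)\ge g(s)$, by bounded convergence. Fact (C), applied to $Qg$, provides $f$. ∎
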